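# Noise in the Data Can Replace Noise in the Algorithm: Gradient Descent on the Smoothed ℓ¹ Dictionary Learning Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent can need exponential time to pass a sequence of saddle points. Polynomial guarantees usually either add noise to the iterates or rely on knowing where the stable manifolds of the saddles lie. We show that neither is needed for the log-cosh dictionary learning objective on the sphere when the observations are noisy. The data may be any independent sub-Gaussian vectors in $\mathbb R^n$ plus Gaussian noise of level $\nu$. If the smoothing parameter lies in a suitable inverse-polynomial range and there are $\tilde O(n)\,\mathrm{poly}(1/\nu\varepsilon)$ samples, randomly initialized full-batch gradient descent visits an $\varepsilon$-second-order stationary point within $\tilde O(1/\nu\varepsilon^2)$ iterations with high probability. This is the rate of perturbed gradient descent, and it requires no hypothesis on the landscape. We deduce that, from polynomially many noisy samples, plain gradient descent approximates one dictionary column in polynomial time in two asymmetric models: orthogonal dictionaries with Gaussian coefficients on arbitrary supports that distinguish the atoms, and incoherent unit-norm tight frames of redundancy below three with Bernoulli–Gaussian coefficients.

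## 1 Introduction

Many nonconvex estimation problems have no bad local minimizers, so it is enough to find a point with small gradient and no significant negative curvature. Gradient descent with random perturbations does this quickly [10, 12]. Without perturbations it can take exponential time, even from a random start [8]. In practice the unperturbed method works well.

Gilboa, Buchanan and Wright [11] explained this for orthogonal dictionary learning with i.i.d. Bernoulli–Gaussian coefficients. Symmetry locates the stable manifolds of the saddles in that model, and negative curvature drives the iterates away from them. They asked what makes gradient descent efficient more generally, and in particular how to treat less symmetric problems whose stable manifolds have no closed form.

We answer this question for their objective and algorithm when the data contain Gaussian observation noise. Theorem 1 shows that, for small enough smoothing and polynomially many samples, gradient descent escapes saddles at the rate of the perturbed method for *every* sub-Gaussian signal distribution. In this regime, a quantitative strict saddle theorem for the population objective immediately gives a convergence rate. Theorems 2 and 3 carry this out for arbitrary support patterns and for overcomplete tight frames.

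The main difficulty is that the sample is drawn once and reused, so the iterates depend on all of its randomness. We show that an iterate with a large gradient typically still meets randomness that the rest of the trajectory does not see. One can move the data so that the gradient changes at that iterate and at no other, earlier or later.

## 2 Related Work

**Escaping saddles with noise.** Randomly initialized gradient descent avoids strict saddles asymptotically [13]. Jin et al. [12] obtained the rate $O(\varepsilon^{-2}\log^4 n)$ by perturbing the iterates, and [6] extended this to manifolds. Our Lemma 1 adapts their two-point argument. Minibatch noise can substitute for the perturbations [7], but it is redrawn at every step. Our data model is in the spirit of smoothed analysis [16], which [5] applies to gradient methods by perturbing the objective.

**Gradient descent without noise.** Sun, Qu and Wright [17] established the landscape of complete dictionary learning. Rates from a random start are known for orthogonal dictionaries [11, 2] and for phase retrieval [4]. These analyses show that the empirical dynamics follow well-understood population dynamics. Here the sampling fluctuation is what produces the escape, and the conclusion can fail for the population objective (Section 6.1).

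**Less symmetric models.** Awasthi and Vijayaraghavan [1] learn dictionaries from arbitrary sparse supports mixed with random ones, by other methods. Lemma 4 uses concavity in the squared coordinates, a familiar property of Gaussian mixtures [9]. Qu et al. [15] analyzed the $\ell^4$ landscape for tight frames. Lemma 5 adapts their strategy, including the threshold three, to the present objective.

## 3 Noisy Dictionary Learning over the Sphere

Let $n\ge2$ and $0<\nu\le1$. We observe the columns of $Y=[y_1,\dots,y_p]$, where

$$y_k=x_k+\nu g_k,\qquad g_k\sim\mathcal N(0,I_n),\qquad \mathbb E\,e^{\langle v,x_k\rangle^2/8}\le2\quad\text{for all }v\in\mathbb S^{n-1}.\tag{1}$$

All the $x_k$ and $g_k$ are independent. The $x_k$ need not be centered or identically distributed, and they may be deterministic vectors of norm at most one. We write $X=[x_1,\dots,x_p]$, and $\bar{\mathbb E}$ for $\frac1p\sum_k\mathbb E$.

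The objective is that of [17, 11]:

$$f_{\rm DL}(q)=\frac1p\sum_{k=1}^ph_\mu(\langle q,y_k\rangle),\qquad h_\mu(t)=\mu\log\cosh(t/\mu),\qquad f^{\rm pop}=\mathbb Ef_{\rm DL}.$$

The algorithm is Riemannian gradient descent,

$$q_{t+1}=\exp_{q_t}\big(-\eta\,\mathrm{grad}f_{\rm DL}(q_t)\big).\tag{2}$$

With $P_q=I-qq^*$, we have $\mathrm{grad}f=P_q\nabla f$ and $\mathrm{Hess}f=P_q(\nabla^2f-\langle q,\nabla f\rangle I)P_q$. We regard the latter as an $n\times n$ matrix. A point $q$ is **$\varepsilon$-second-order stationary** for $f$ if

$$\|\mathrm{grad}f(q)\|\le2\varepsilon,\qquad \mathrm{Hess}f(q)\succeq-\frac{2\sqrt\varepsilon}{\nu}I.$$

Throughout, $0<\varepsilon\le\nu^2$ and $0<\delta\le\frac12$, and the parameters satisfy

$$0<\eta\le c_0\nu,\qquad \iota=\log\frac{np}{\eta\varepsilon\delta},\qquad T=\Big\lceil\frac{C_0\,\iota^4}{\eta\varepsilon^2}\Big\rceil,\qquad \Big(\frac np\Big)^{1/3}\le\mu\le c_0T^{-6}.\tag{3}$$

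Here $c_0$ and $C_0$ are numerical constants. The range for $\mu$ is nonempty once $p\ge c_0^{-3}nT^{18}$, and $T$ depends on $n$ and $p$ only through $\iota$. The step size does not have to shrink with $\mu$.

We call the initialization **admissible** if $q_0$ is uniform on the sphere and independent of the data, or if $q_0$ is any fixed point with $\|\mathrm{grad}f^{\rm pop}(q_0)\|\ge\varepsilon$.

## 4 Outline of the Mechanism

Away from the origin, $h_\mu'$ is the sign function up to an exponentially small error. A sample that is far from the hyperplane $q_t^\perp$ therefore contributes $\mathrm{sign}\langle q_t,y_k\rangle\,y_k/p$ to the gradient. This contribution is locally linear in $y_k$.

Suppose the gradient at $q_s$ is large. Since the objective decreases along the trajectory, $q_s$ is separated from every other iterate. If $q_s^\perp$ cuts through the data, the vector of signs at $q_s$ then lies outside the span of the sign vectors at the other iterates. So there is a translation of the data that changes only the gradient at $q_s$. Only finitely many sign patterns exist, so the resulting map on data sets is a piecewise translation. It lets us compare gradient descent with a run that receives an independent kick at time $s$.

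We use the following scales:

$$\kappa=\frac{\sqrt\varepsilon}\nu,\qquad \tau=\Big\lceil\frac{C_1\iota}{\eta\kappa}\Big\rceil,\qquad r=\frac{c_1\nu^2\kappa}\iota,\qquad \varepsilon_0=\frac r{2\eta\tau},\qquad \alpha=\frac{c_1\varepsilon}\iota,$$

$$b_0=c_2\nu^3,\qquad w=\frac{c_2}{16T^5},\qquad R=11\sqrt{np/\delta},\qquad \sigma=\frac{\mu^3}{(pR)^2}.$$

The numbered constants are fixed in the order $c_2,C_1,c_1,C_0,c_0$, with lower-case constants small and upper-case constants large. Unless stated otherwise, unnumbered $c,C$ are numerical and independent of these choices. From (3),

$$\max(\iota,1/\nu)\le T\le p,\qquad \mu\le\alpha,\qquad \sigma\ge e^{-C\iota},\qquad \frac w\mu\ge\frac{c_2T}{16c_0},\qquad \frac{c_1\varepsilon}{4C_1\iota^2}\le\varepsilon_0\le\frac{c_1\varepsilon}{2C_1\iota^2}.\tag{4}$$

We first work with a loss that is exactly linear outside $[-w,w]$. Fix a smooth even cutoff $\varpi$ that equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$, and is nonincreasing in between. Define $h(0)=0$ and

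$$h'(t)=\varpi(t/w)\tanh(t/\mu)+(1-\varpi(t/w))\,\mathrm{sign}(t).$$

Both $h$ and $h_\mu$ are even and convex, with first three derivatives bounded by $1$, $C/\mu$ and $C/\mu^2$. Moreover $|h'-h_\mu'|\le2e^{-w/\mu}$.

Let $F_Y$ be the empirical objective with loss $h$. Let $V_Y$, $H_Y$ and $G_Y$ be its Riemannian gradient, its Riemannian Hessian and its gradient descent map. Write $\bar F,\bar V,\bar H$ for the expectations of $F_Y,V_Y,H_Y$. A matrix $Y$ is **regular** if

$$\sup_q\|V_Y(q)-\bar V(q)\|\le2\alpha,\qquad \sup_q\|H_Y(q)-\bar H(q)\|\le2\alpha.\tag{5}$$

The points to avoid are those with negative curvature from which the iterates barely move:

$$\mathcal S_Y=\Big\{z:\ \lambda_{\min}(\bar H(z))\le-\kappa,\quad \sum_{t<\tau}\mathrm{dist}\big(G_Y^tz,\,G_Y^{t+1}z\big)<r\Big\}.$$

Finally, let $\varphi_\nu$ be the $\mathcal N(0,\nu^2)$ density and put $b(q)=\bar{\mathbb E}\,\varphi_\nu(\langle q,x_k\rangle)$. This is the average density of $\langle q,y_k\rangle$ at zero.

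## 5 Convergence Rate for General Data

The results of this section are proved in Appendix A.

### 5.1 The effect of the sample on a single step

An independent kick, even a very small one, is unlikely to land in $\mathcal S_Y$.

**Lemma 1 (The trapped set is thin).** *Let $Y$ be regular, let $v$ be tangent at $q$ with $\eta\|v\|\le1/200$, and let $\zeta$ be uniform in the ball of radius $\sigma$ in $\mathbb R^n$. Then*

$$\mathbb P_\zeta\big[\exp_q(-\eta(v+P_q\zeta))\in\mathcal S_Y\big]\le\pi_*:=\frac{12\sqrt n}{\eta\sigma}\,e^{-C_1\iota/2}.$$

The next lemma is uniform over all configurations of points, so it applies to iterates that depend on the data.

**Lemma 2 (Separated points have new sign patterns).** *With probability at least $1-\delta/4$ the following holds. Let $q,z_1,\dots,z_T$ be any unit vectors with $b(q)\ge b_0$ and $\|P_qz_t\|\ge1/T$ for all $t$, and let $\lambda\in\mathbb R^T$. Then some sample $y_k$ satisfies*

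$$|\langle q,y_k\rangle|\ge4w,\qquad \min_t|\langle z_t,y_k\rangle|\ge4w,\qquad \Big|\mathrm{sign}\langle q,y_k\rangle-\sum_t\lambda_t\,\mathrm{sign}\langle z_t,y_k\rangle\Big|\ge1.\tag{6}$$

The data are **typical** if the conclusion of Lemma 2 holds, $\|X\|_F,\|Y\|_F\le R$, and (5) holds with $\alpha$ in place of $2\alpha$.

Fix $q_0$ and let $\Gamma(Y)=(q_0,\dots,q_T)$ be the trajectory of $G_Y$. Let $\Gamma^{s,\zeta}(Y)$ be the trajectory obtained by adding $\zeta$ to the Euclidean gradient at step $s$ only. A time $s<T$ is **exposed** if, along $\Gamma(Y)$, we have $\|V_Y(q_s)\|\ge\varepsilon_0$ and $b(q_s)\ge b_0$.

**Lemma 3 (Gradient descent is dominated by a kicked run).** *For every fixed $q_0$, $s<T$, $\|\zeta\|\le\sigma$ and Borel set $B$ of trajectories,*

$$\mathbb P\big[\text{data typical},\ s\text{ exposed},\ \Gamma(Y)\in B\big]\le6pT\;\mathbb P\big[Y\text{ regular},\ \Gamma^{s,\zeta}(Y)\in B\big].$$

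### 5.2 Convergence rate

**Theorem 1 (Gradient descent convergence rate for general noisy data).** *Assume (1) and (3), and let the initialization be admissible. With probability at least $1-\delta$, some iterate $q_t$ of (2) with*

$$t\le T=\Big\lceil\frac{C_0}{\eta\varepsilon^2}\log^4\frac{np}{\eta\varepsilon\delta}\Big\rceil$$

*is $\varepsilon$-second-order stationary for both $f_{\rm DL}$ and $f^{\rm pop}$.*

The gradient and Hessian of $f^{\rm pop}$ have Lipschitz constants $O(1/\nu)$ and $O(1/\nu^2)$. For $\eta=c_0\nu$ the bound therefore has the same form as the bound of [12] for perturbed gradient descent, including the fourth power of the logarithm.

## 6 Dictionary Learning Convergence Rates

By Theorem 1, it suffices to locate the second-order stationary points of $f^{\rm pop}$. The results of this section are proved in Appendix B.

### 6.1 Arbitrary supports

Let $A=[a_1,\dots,a_n]$ be orthogonal and let $\Theta\in[0,1]^{n\times p}$ be any fixed matrix. Let $X=AX_0$, where the entries $(X_0)_{ik}\sim\mathcal N(0,\Theta_{ik})$ are independent. A zero–one matrix $\Theta$ prescribes an arbitrary support for each sample. We assume only that, for some $\gamma>0$,

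$$\frac1p\sum_k(\Theta_{ik}-\Theta_{jk})^2\ge\gamma\qquad\text{for all }i\ne j.\tag{7}$$

Some such condition is needed to identify the atoms. If two rows of $\Theta$ coincide, the law of the data is invariant under rotations of the corresponding pair of columns.

**Lemma 4 (Stationary points for arbitrary supports).** *Assume (7). Let $0<\Delta\le1$ and $\varepsilon=c\,\nu^2\gamma^2\Delta^4/n^2$, with $c$ a small numerical constant. Every $\varepsilon$-second-order stationary point of $f^{\rm pop}$ lies within $\Delta$ of some $\pm a_i$.*

**Theorem 2 (Gradient descent convergence rate for arbitrary supports).** *In the setting of Lemma 4, assume (3) and let the initialization be admissible. With probability at least $1-\delta$, gradient descent comes within $\Delta$ of a signed column of $A$ in*

$$T=O\Big(\frac{n^4\iota^4}{\eta\,\nu^4\gamma^4\Delta^8}\Big)$$

*iterations.*

Sampling is essential to this statement. Take $A=I$ and $n\ge4$, and let each sample use one atom, with all atoms used equally often. Start from $q_0\propto(2,2,1,1,0,\dots,0)$. By symmetry, gradient descent on $f^{\rm pop}$ preserves both equalities and all the zeros, so it never approaches a column. However, the population gradient at $q_0$ has norm at least $c/n$ by (11) below. For small $\Delta$ this start is admissible, and gradient descent on the sample succeeds.

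### 6.2 Overcomplete dictionaries

Fix $\theta\in(0,1)$ and $K_0<3$. Let $A=[a_1,\dots,a_N]$ have unit columns, with

$$AA^*=KI,\qquad K=N/n\le K_0,\qquad \chi=\max_{i\neq j}|\langle a_i,a_j\rangle|.$$

Let $X=AX_0$, where the entries of $X_0$ are i.i.d., each the product of a Bernoulli$(\theta)$ variable and an independent standard Gaussian. In this subsection $c$ and $C$ depend on $\theta$, $\nu$ and $K_0$.

**Lemma 5 (Stationary points for tight frames).** *If $\chi\le c$ and $\varepsilon=c/n^2$, every $\varepsilon$-second-order stationary point of $f^{\rm pop}$ lies within $C(\chi^2+n^{-2})$ of some $\pm a_i$.*

**Theorem 3 (Gradient descent convergence rate for tight frames).** *In the setting of Lemma 5, assume (3) and let the initialization be admissible. With probability at least $1-\delta$, gradient descent comes within $C(\chi^2+n^{-2})$ of a signed column of $A$ in at most $Cn^4\iota^4/\eta$ iterations.*

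## 7 Discussion

In the regime (3), observation noise removes the gap between a benign landscape and efficient gradient descent for this objective. The saddles may be degenerate or non-isolated, and their stable manifolds may be arranged in any way. The proof relies on the corner of the $\ell^1$ loss, which makes nearby points see different sign patterns in the same data.

The results have several limitations:

- The exponents in (3) are large, and we have not optimized them.
- We need $\nu>0$. Noiseless data are covered only after adding noise to them once. For the noiseless i.i.d. orthogonal model, [11] gives a better rate.
- Like [11], we approximate one column and do not recover the whole dictionary exactly.
- The argument does not cover polynomial losses, or a value of $\mu$ that stays fixed as $\varepsilon\to0$.

A natural next case is an objective with several weight vectors, such as a ReLU network. There one unit can move while another waits at a saddle, and our argument supplies a kick only to a unit that moves.

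## Appendix A. Proofs – General Data

We use Lemmas 6 and 7 of Appendix C, which do not depend on this appendix.

### Proof of Lemma 1 (The trapped set is thin)

Write $\Psi(\zeta)=\exp_q(-\eta(v+P_q\zeta))$. We may assume that some point $z_0$ in the image of the ball belongs to $\mathcal S_Y$. The whole image then lies within $2\eta\sigma\le r$ of $z_0$.

Let $M=I-\eta\bar H(z_0)$. This matrix is positive semidefinite, with norm $\Lambda\ge1+\eta\kappa$. Let $e$ be a unit eigenvector for $\Lambda$. It is orthogonal to $z_0$.

Let $D$ be the cap of radius $2r$ about $z_0$. Some point on the orbit of $z_0$ lies in $D$ and has gradient norm below $r/(\eta\tau)=2\varepsilon_0\le r$. By Lemma 6, everywhere on $D$,

$$\|V_Y\|+\|H_Y-\bar H(z_0)\|\le Cr/\nu^2+2\alpha\le Cc_1\kappa/\iota.$$

Integrating (13) along the geodesic between $z,z'\in D$ gives

$$\|G_Yz-G_Yz'-M(z-z')\|\le\frac{Cc_1\eta\kappa}\iota\|z-z'\|\le\frac{\|z-z'\|}{10\tau},$$

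provided $c_1C_1$ is small.

Suppose that $\zeta$ and $\zeta+ae$ lie in the ball and that both have images in $\mathcal S_Y$. The two orbits stay in $D$ for $\tau$ steps. Let $d_t$ be their difference. By induction,

$$\|d_\tau-M^\tau d_0\|\le\Big[\big(\Lambda+\tfrac1{10\tau}\big)^\tau-\Lambda^\tau\Big]\|d_0\|\le\tfrac16\Lambda^\tau\|d_0\|.$$

On tangent vectors of norm at most $1/100$, the derivative of $\exp_q$ is within $1/10$ of the identity. Also $|\langle e,q\rangle|\le\|q-z_0\|\le1/100$. Hence $d_0=-\eta a(e+e')$ with $\|e'\|\le1/8$. In particular $|\langle e,d_0\rangle|\ge\|d_0\|/2$ and $\|d_0\|\ge\eta|a|/2$. It follows that

$$2\ge\|d_\tau\|\ge\tfrac13\Lambda^\tau\|d_0\|\ge\tfrac16\,e^{C_1\iota/2}\eta|a|.$$

So $\Psi^{-1}(\mathcal S_Y)$ meets each line parallel to $e$ in a set of diameter at most $12e^{-C_1\iota/2}/\eta$. The volume of the $(n-1)$-ball of radius $\sigma$ is at most $\sqrt n/\sigma$ times that of the $n$-ball. Fubini's theorem finishes the proof. ∎

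### Proof of Lemma 2 (Separated points have new sign patterns)

**A fixed configuration.** Fix $q,z_1,\dots,z_T,\lambda$ and condition on $x_k$. Write $y_k=\xi q+y^\perp$ with $y^\perp\perp q$. Then $\xi\sim\mathcal N(\langle q,x_k\rangle,\nu^2)$ is independent of $y^\perp$.

Each $\langle z_t,y^\perp\rangle$ is Gaussian with standard deviation at least $\nu/T$. So with probability at least $1-10wT^2/\nu\ge\frac12$,

$$|\langle z_t,y^\perp\rangle|>12w\quad\text{for all }t.$$

Fix such a $y^\perp$. For $4w\le|\xi|\le8w$, the first two conditions of (6) hold, and the sum in the third does not depend on $\xi$. At least one of $\pm1$ is at distance at least $1$ from that sum. So (6) holds for all $\xi$ in an interval of length $4w$ inside $[-8w,8w]$.

Since $|\varphi_\nu'|\le\nu^{-2}$, the probability of (6), averaged over $k$, is at least

$$\tfrac12\cdot4w\,\big(b(q)-8w/\nu^2\big)\ge wb_0\ge\frac{c_2^2}{16T^8}.\tag{8}$$

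**Uniformity.** We count the subsets of $p$ given points that conditions of the form (6) can select. A family of $2p$ affine functions on $\mathbb R^d$ has at most $(4p+1)^d$ sign patterns. Apply this to $\langle\cdot,y_k\rangle\pm4w$ for each of the $T+1$ unit vectors, and then to the $2p$ resulting affine functions of $\lambda$. The logarithm of the number of subsets is at most $CnT\iota$.

Symmetrization, the maximal inequality for finitely many Rademacher sums, and the bounded differences inequality [3] require only that the samples be independent. They show that, with probability at least $1-\delta/4$, every empirical frequency of (6) is within

$$C\sqrt{nT\iota/p}\le CT\mu^{3/2}\le Cc_0^{3/2}T^{-8}$$

of its mean. For small $c_0$ this is less than (8), so every frequency is positive. ∎

### Proof of Lemma 3 (Gradient descent is dominated by a kicked run)

Condition on $X$, so that $Y$ is Gaussian with mean $X$. Let $E$ be the set of matrices $Y$ in the event on the left. For $Y\in E$ write $\Gamma(Y)=(q_0,\dots,q_T)$.

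**Separation.** By (12), $F_Y$ is nonincreasing along the trajectory and drops by at least $\eta\varepsilon_0^2/2$ at step $s$. If $s\ge1$, then $\|V_Y(q_{s-1})\|\ge\varepsilon_0/2$, again by (12). Hence

$$|F_Y(q_t)-F_Y(q_s)|\ge\eta\varepsilon_0^2/8\qquad(t\neq s).$$

Since $F_Y$ is even and $C$-Lipschitz, $\|P_{q_s}q_t\|\ge c\eta\varepsilon_0^2$. This is at least $1/T$ when $C_0$ is large. So Lemma 2 applies to $q=q_s$ and the other $T$ iterates.

**A threshold with a gap.** Let $J=p(T+1)+1\le3pT$, and let $w_j=2w+jw/J$ for $1\le j\le J$. The open intervals of radius $w/(2J)$ about the $w_j$ are disjoint. So one of them contains none of the $J-1$ numbers $|\langle q_t,y_k\rangle|$. Partition $E$ into sets $E_j$ according to the first such $j$. By (4),

$$p\sigma\le\mu^3/p<w/(2J).\tag{9}$$

**The translation.** For $Y\in E_j$, put

$$\mathcal K=\{k:\ |\langle q_t,y_k\rangle|>w_j\text{ for all }t\},\qquad S_t=\big(\mathbf 1_{k\in\mathcal K}\,\mathrm{sign}\langle q_t,y_k\rangle\big)_{k\le p}.$$

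Every sample supplied by Lemma 2 belongs to $\mathcal K$, because $w_j\le3w$. So $S_s$ is at distance at least $1$ from the span of the other $S_t$. Let $S^\perp$ be its component orthogonal to that span, and let $m=S^\perp/\|S^\perp\|^2$. Then $m$ is supported on $\mathcal K$, and

$$\|m\|\le1,\qquad \langle m,S_t\rangle=\mathbf 1_{t=s}.$$

Define

$$Y'=\mathcal T(Y)=Y-p\,\zeta m^*.$$

We have $\|Y'-Y\|_F\le p\sigma$. By (9), each column that moves keeps its sign at every $q_t$ and stays in the region where $h'=\mathrm{sign}$. Therefore

$$\nabla F_{Y'}(q_t)=\nabla F_Y(q_t)-\zeta\,\mathbf 1_{t=s}.$$

The kick cancels this change, and induction on $t$ gives

$$\Gamma^{s,\zeta}(Y')=\Gamma(Y).\tag{10}$$

The summands of $\nabla F_Y$ and $\nabla^2F_Y$ are $CR^2/\mu^2$-Lipschitz in $y_k$ on $\{\|y_k\|\le2R\}$. So $V$ and $H$ change by at most $CR^2p\sigma/\mu^2\le\alpha$, and $Y'$ is regular. Thus $\mathcal T(E_j)$ lies in the event on the right.

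**Injectivity.** By (10), $Y'$ determines the trajectory. By (9) and the choice of $j$, computing $\mathcal K$ and the $S_t$ from $Y'$ gives the same result as computing them from $Y$. So $Y'$ determines $m$, and hence $Y$. The map $\mathcal T$ is therefore injective on $E_j$.

**Measure.** The vector $m$ depends only on $(S_0,\dots,S_T)$, which takes finitely many values. So $E_j$ splits into finitely many measurable pieces, $\mathcal T$ translates each piece, and the images are disjoint. The Gaussian densities at $Y$ and $Y'$ have ratio at most $\exp(3Rp\sigma/\nu^2)\le2$. Hence

$$\mathbb P(E_j\mid X)\le2\,\mathbb P(\mathcal T(E_j)\mid X).$$

Sum over $j$ and average over $X$. ∎

### Proof of Theorem 1 (Gradient descent convergence rate for general noisy data)

We first study the trajectory $(q_t)$ of $G_Y$. By Lemmas 2 and 6, with probability at least $1-\delta/2$ the data are typical and the event of Lemma 6(ii) holds.

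**Exposed steps are not followed by trapping.** Fix $s$ with $s+1+\tau\le T$. Let $B$ be the set of trajectories with

$$\lambda_{\min}(\bar H(q_{s+1}))\le-\kappa,\qquad \sum_{t=s+1}^{s+\tau}\mathrm{dist}(q_t,q_{t+1})<r.$$

This set does not depend on the sample. For both the plain and the kicked run, membership in $B$ means $q_{s+1}\in\mathcal S_Y$.

Apply Lemma 3 conditionally on $q_0$, and average over $\zeta$ uniform in the ball. For fixed regular $Y$, the point $q_s$ of the kicked run does not depend on $\zeta$. So Lemma 1 applies with $v=V_Y(q_s)$, and

$$\mathbb P\big[\text{data typical},\ s\text{ exposed},\ q_{s+1}\in\mathcal S_Y\big]\le6pT\pi_*.$$

A uniform $q_0$ has the same law as $\exp_q(-\eta P_q\zeta)$ with $q$ uniform. In that case Lemma 1 also gives $\mathbb P[Y\text{ regular},\ q_0\in\mathcal S_Y]\le\pi_*$.

By (4), $(1+6pT^2)\pi_*\le e^{C\iota-C_1\iota/2}$, which is at most $\delta/2$ for large $C_1$. We exclude all of these events.

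**Counting iterations.** Suppose that no $t\le T$ satisfies both $\|V_Y(q_t)\|\le\varepsilon$ and $\lambda_{\min}(\bar H(q_t))>-\kappa$. Call $t$ *fresh* if $t=0$ or $\|V_Y(q_{t-1})\|\ge\varepsilon_0$. We claim that each fresh $t\le T-\tau$ is followed by a fresh $t'\in(t,t+\tau]$ with

$$F_Y(q_t)-F_Y(q_{t'})\ge(t'-t)\,\eta\varepsilon_0^2/2.$$

If $\|V_Y(q_t)\|\ge\varepsilon_0$, take $t'=t+1$ and use (12). By Lemma 6, this case includes $t=0$ for a fixed admissible start.

Otherwise $\lambda_{\min}(\bar H(q_t))\le-\kappa$. If $t\ge1$, Lemma 7 forces $b(q_{t-1})\ge b_0$, so $t-1$ is exposed. If $t=0$, the start is uniform. In both cases $q_t\notin\mathcal S_Y$, which means

$$\sum_{i=t}^{t+\tau-1}\|V_Y(q_i)\|\ge r/\eta=2\tau\varepsilon_0.$$

Let $t'-1$ be the last index in this sum whose term is at least $\varepsilon_0$. Then $t'$ is fresh, and the terms with $i<t'$ sum to at least $\tau\varepsilon_0$. By Cauchy–Schwarz their squares sum to at least $(t'-t)\varepsilon_0^2$, and (12) proves the claim.

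Iterating from $t=0$ gives a total decrease of at least $(T-\tau)\eta\varepsilon_0^2/2$. For large $C_0$ this exceeds the oscillation of the $C$-Lipschitz function $F_Y$, a contradiction. So some $t\le T$ has $\|V_Y(q_t)\|\le\varepsilon$ and $\bar H(q_t)\succeq-\kappa I$.

**Returning to the log-cosh loss.** One step of (2) differs from one step of $G_Y$ by at most $2Re^{-w/\mu}$. By (13), $G_Y$ is $2$-Lipschitz in geodesic distance. So up to time $T$ the two trajectories are within $2^{T+1}Re^{-w/\mu}$ of each other.

Both $R$ and $1/(\nu^2\varepsilon)$ are at most $e^{CT}$. By (4), choosing $c_0$ small makes this distance an arbitrarily small multiple of $\nu^2\varepsilon$. By Lemma 6(i), the gradient and Hessian of $f^{\rm pop}$ at the $t$-th iterate of (2) are then within $\varepsilon/4$ of $\bar V(q_t)$ and $\bar H(q_t)$. Passing between empirical and population quantities costs at most $\alpha\le\varepsilon/4$, and we do so at most twice. Since $\varepsilon\le\kappa$, the theorem follows. ∎

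## Appendix B. Proofs – Dictionary Learning

In both models, $\langle v,x_k\rangle$ is a centered Gaussian of variance at most $3$ given the support. So (1) holds, and Theorems 2 and 3 follow from Theorem 1 together with Lemmas 4 and 5.

Let $\Phi(t)=\mathbb Eh_\mu(\sqrt tZ)$, with $Z$ standard Gaussian. The heat equation and the Fourier transform of $\mathrm{sech}^2$ give

$$\Phi'(t)=\tfrac12\mathbb Eh_\mu''(\sqrt tZ)=\frac1{4\pi}\int_{\mathbb R}\frac{\pi\mu\xi}{\sinh(\pi\mu\xi/2)}\,e^{-t\xi^2/2}\,d\xi.$$

The fraction lies in $(0,2]$ and is at least $1$ for $|\xi|\le1$. Differentiating under the integral, uniformly in $\mu\le1$,

$$\Phi''(t)\le-c_3,\qquad |\Phi''(t)|+|\Phi'''(t)|\le C\nu^{-5}\qquad(\nu^2\le t\le4),\tag{11}$$

where $c_3>0$ is numerical.

### Proof of Lemma 4 (Stationary points for arbitrary supports)

We may take $A=I$. In this proof subscripts on $q$ denote coordinates. With $u_i=q_i^2$,

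$$f^{\rm pop}(q)=Q(u):=\frac1p\sum_k\Phi\Big(\nu^2+\sum_i\Theta_{ik}u_i\Big).$$

Put $\ell_i=2(\partial_iQ-\sum_ju_j\partial_jQ)$. The Riemannian gradient has coordinates $\ell_iq_i$. For $v\perp q$, with $\circ$ the entrywise product,

$$v^*\mathrm{Hess}f^{\rm pop}\,v=4\,(q\circ v)^*\nabla^2Q\,(q\circ v)+\sum_i\ell_iv_i^2.$$

Let $u_1\ge u_2$ be the two largest of the $u_i$, and suppose $u_2\ge\Delta^2/(2n)$. Take $v=q_2e_1-q_1e_2$, so that $\|v\|^2\le2u_1$. By (7) and (11), the first term is at most $-4c_3\gamma u_1u_2$. Stationarity gives $|\ell_1|,|\ell_2|\le2\varepsilon/\sqrt{u_2}$. Dividing by $\|v\|^2$,

$$-\frac{2\sqrt\varepsilon}\nu\le-2c_3\gamma u_2+\frac{2\varepsilon}{\sqrt{u_2}}.$$

This is false for $\varepsilon=c\nu^2\gamma^2\Delta^4/n^2$ with $c$ small. Hence $u_2<\Delta^2/(2n)$, and

$$\|q-\mathrm{sign}(q_1)e_1\|^2\le2(1-u_1)\le2nu_2\le\Delta^2.\qquad∎$$

### Proof of Lemma 5 (Stationary points for tight frames)

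Constants here depend on $\theta$, $\nu$ and $K_0$. Put $z_i=\langle a_i,q\rangle$ and $u_i=z_i^2$, ordered so that $u_1\ge u_2\ge\cdots$. Then $\sum_iu_i=K$ and $u_1\ge1/n$.

Let $\Omega_i$ be independent Bernoulli$(\theta)$ variables and let $W=\nu^2+\sum_i\Omega_iu_i$, so that $f^{\rm pop}(q)=\mathbb E\Phi(W)$. Define

$$\beta_i=-\mathbb E\big[(\Omega_i-\theta)\Phi'(W)\big]=\theta(1-\theta)\int_0^{u_i}\mathbb E\,|\Phi''(W-\Omega_iu_i+t)|\,dt,\qquad \bar\beta=\sum_i\beta_iu_i.$$

By (11), $cu_i\le\beta_i\le Cu_i$.

For a unit vector $v\perp q$, put $\omega_i=\langle a_i,v\rangle$ and $U=\sum_i(\Omega_i-\theta)z_i\omega_i$. Tightness gives $\sum_iz_ia_i=Kq$, $\sum_i\omega_i^2=K$ and $\sum_iz_i\omega_i=0$. Using these identities,

$$-\tfrac12\,\mathrm{grad}f^{\rm pop}=\sum_i\beta_iz_ia_i-\bar\beta q,$$

$$\mathcal H(v):=-\tfrac12v^*\mathrm{Hess}f^{\rm pop}\,v=\sum_i\beta_i\omega_i^2-\bar\beta+2\,\mathbb E\big[|\Phi''(W)|U^2\big].$$

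At an $\varepsilon$-second-order stationary point, the first expression has norm at most $\varepsilon$ and $\mathcal H(v)\le\sqrt\varepsilon/\nu$. Also

$$\mathbb EU^2=\theta(1-\theta)\sum_iu_i\omega_i^2,\qquad \mathbb EU^4\le C(\mathbb EU^2)^2.$$

**One correlation is large.** Let $k_*=\theta(1-\theta)|\Phi''(\nu^2+\theta K)|$. Since $\mathrm{Var}\,W\le3u_1$, (11) and Cauchy–Schwarz give

$$\beta_i=k_*u_i\big(1+O(\sqrt{u_1})\big),\qquad \mathbb E\big[|\Phi''(W)|U^2\big]=k_*\big(1+O(\sqrt{u_1})\big)\sum_iu_i\omega_i^2.$$

Suppose $u_1$ is below a small constant $u_*$. Take $v\propto P_qa_1$, so that $\omega_1^2=1-u_1$. Keeping only $i=1$ in the positive terms and using $\sum_iu_i^2\le Ku_1$,

$$\mathcal H(v)\ge k_*u_1\big(3-K-C\sqrt{u_1}\big)\ge\frac{k_*(3-K_0)}{2n}.$$

This contradicts stationarity when $\varepsilon n^2$ is small. So $u_1\ge u_*$, and $\bar\beta\ge\beta_1u_1\ge c$.

**The other correlations are small.** The inner product of the gradient with $a_i$ gives

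$$|(\beta_i-\bar\beta)z_i|\le\varepsilon+\chi\sum_j\beta_j|z_j|\le\varepsilon_1:=\varepsilon+C\chi.$$

If $z_2\ne0$, take $v\propto z_2a_1-z_1a_2$, which is orthogonal to $q$. Then $|\omega_1^2+\omega_2^2-1|\le\chi$, and $\omega_2^2\ge\frac13$ for small $\chi$. Since $\beta_1,\beta_2\ge\bar\beta-\varepsilon_1/|z_2|$,

$$\sqrt\varepsilon/\nu\ge\mathcal H(v)\ge cu_2-C\chi-2\varepsilon_1/|z_2|.$$

Hence $u_2\le C(\varepsilon_1^{2/3}+\sqrt\varepsilon)$, which also holds if $z_2=0$. For small $\chi$ and $\varepsilon$, it follows that $\beta_i\le\bar\beta/2$ for all $i\ge2$. The gradient inequality then improves the bound to $|z_i|\le C\varepsilon_1$ for $i\ge2$.

**Conclusion.** We have

$$\Big\|\sum_{i\ge2}\beta_iz_ia_i\Big\|\le K\max_{i\ge2}\beta_i\le C\varepsilon_1^2.$$

So $\|\bar\beta q-\beta_1z_1a_1\|\le\varepsilon+C\varepsilon_1^2$. Since $\bar\beta\ge c$, the unit vector $q$ is within $C(\chi^2+\varepsilon)$ of $\pm a_1$. ∎

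## Appendix C. Auxiliary Lemmas

Part (ii) below is a standard uniform convergence argument; compare [14].

**Lemma 6 (Regularity).**

*(i) We have $\|\bar V\|\le C$ and $\|\bar H\|\le C/\nu$. The maps $\bar V$ and $\bar H$ are Lipschitz with constants $C/\nu$ and $C/\nu^2$. They differ from $\mathrm{grad}f^{\rm pop}$ and $\mathrm{Hess}f^{\rm pop}$ by at most $Ce^{-w/\mu}/\nu$.*

*(ii) With probability at least $1-\delta/4$, we have $\|X\|_F,\|Y\|_F\le R$, and the Riemannian gradients and Hessians of both $F_Y$ and $f_{\rm DL}$ are uniformly within $\alpha$ of their expectations.*

*(iii) If $Y$ is regular, then for all $q$ and all $v\perp q$,*

$$F_Y(G_Yq)\le F_Y(q)-\tfrac\eta2\|V_Y(q)\|^2,\qquad \tfrac12\|V_Y(q)\|\le\|V_Y(G_Yq)\|\le2\|V_Y(q)\|,\tag{12}$$

$$\|DG_Y(q)v-(I-\eta H_Y(q))v\|\le C\eta\,\|V_Y(q)\|\,\|v\|.\tag{13}$$

*Proof.* (i) On the sphere, $\bar F(q)=\bar{\mathbb E}\psi(\langle q,x_k\rangle)$, where $\psi(a)=\mathbb Eh(a+\nu Z)$. Gaussian integration by parts gives $|\psi^{(j)}|\le C\nu^{1-j}\sup|h'|$ for $j=1,2,3$. The bounds follow from the moment bounds implied by (1). The same computation applied to $h-h_\mu$ gives the last assertion.

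(ii) By Markov's inequality, the norm bounds fail with probability at most $\delta/8$. Fix unit vectors $q,v$ and either loss. The variables $h'(\langle q,y_k\rangle)\langle v,y_k\rangle$ and $h''(\langle q,y_k\rangle)\langle v,y_k\rangle^2$ have sub-exponential norm at most $C/\mu$. By Bernstein's inequality [3], each average deviates from its mean by more than $\alpha/16$ with probability at most $2e^{-cp\mu^2\alpha^2}$.

When $\|Y\|_F\le R$, the Euclidean gradient, the Euclidean Hessian and their expectations are $CR^3/\mu^2$-Lipschitz in $q$. Take a $\frac14$-net for $v$ and a $(c\alpha\mu^2/R^3)$-net for $q$. There are at most $e^{Cn\iota}$ pairs, while

$$p\mu^2\alpha^2\ge n\alpha^2/\mu\ge c_1^2n\iota/c_0.$$

For small $c_0$, a union bound shows that, outside a further event of probability $\delta/8$, the Euclidean deviations are uniformly at most $\alpha/2$. The Riemannian deviations are then at most $\alpha$.

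(iii) Regularity gives $\|V_Y\|\le C$ and $\eta\|H_Y\|\le Cc_0$. The first part of (12) is Taylor's theorem along the geodesic. The second holds because $\|V_Y\|$ is Lipschitz with constant $\sup\|H_Y\|$. For (13), write $V=V_Y(q)$ and differentiate

$$G_Yq=\cos(\eta\|V\|)\,q-\frac{\sin(\eta\|V\|)}{\|V\|}\,V,\qquad\text{using}\qquad DV_Y(q)v=H_Y(q)v-\langle V,v\rangle q.$$

Every term other than $v-\eta H_Y(q)v$ has norm at most $C\eta\|V\|\|v\|$. ∎

**Lemma 7 (Hyperplanes that miss the data).** *If $Y$ is regular, $b(q)<b_0$ and $\|V_Y(q)\|\ge\varepsilon_0$, then $\|V_Y(G_Yq)\|\ge\varepsilon_0$.*

*Proof.* For a unit vector $v\perp q$,

$$v^*\bar H(q)v=\bar{\mathbb E}\big[\psi''(\langle q,x_k\rangle)\langle v,x_k\rangle^2\big]-\bar{\mathbb E}\big[\langle q,x_k\rangle\,\psi'(\langle q,x_k\rangle)\big].$$

The function $h''$ is nonnegative, has integral $2$, and is supported in $[-w,w]$. So

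$$0\le\psi''(a)\le\min\{1/\nu,\ 2\varphi_\nu(a)+2w/\nu^2\}.$$

Hence $\bar{\mathbb E}\,\psi''(\langle q,x_k\rangle)^2\le4b_0/\nu$. By Cauchy–Schwarz, the first term is at most $C\sqrt{c_2}\,\nu$.

For the second term, $a\psi'(a)\ge0$ for all $a$, and $a\psi'(a)\ge\nu/3$ when $|a|\ge\nu$. The average probability that $|\langle q,x_k\rangle|<\nu$ is at most $5\nu b(q)\le\frac12$. So the second expectation is at least $\nu/6$. For small $c_2$, we conclude that $v^*\bar H(q)v\le-\nu/8$.

If $\|V_Y(q)\|\ge2\varepsilon_0$, the lemma follows from (12). Otherwise the step has length at most $2\eta\varepsilon_0$. Along it, the second derivative of $F_Y$ with respect to arc length is at most

$$-\nu/8+2\alpha+C\eta\varepsilon_0/\nu^2\le0,$$

where we used $\varepsilon\le\nu^2$ and $\eta\le c_0\nu$. The first derivative starts at $-\|V_Y(q)\|$ and can only decrease. So $\|V_Y(G_Yq)\|\ge\|V_Y(q)\|\ge\varepsilon_0$. ∎
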